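\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{Safe Learning of Lifted Action Models from Uncalibrated Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned action model is safe if every plan it produces works in the real domain.
Safe lifted models can be learned from a number of trajectories that depends neither on the number of objects nor on the length of the plans, provided that states are recorded without error.
We ask whether this remains true when every lifted fluent is misread at its own unknown rate.
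In supervised learning, such noise makes even conjunctions unlearnable.
We show that deterministic action models escape this barrier.
Our algorithm runs in linear time, is told only an upper bound $\eta<1/2$ on the rates, and needs a number of trajectories that is again independent of objects and plan length.
We prove a matching lower bound, up to a universal constant factor, whenever $\eta$ is at least the tolerated fraction of unsolved problems.
The lower bound holds even when all rates are equal and known, so in the worst case calibrating the sensors saves only a constant factor.
Finally, we show that safe learning becomes impossible if the unknown rates may be asymmetric or may change between trajectories.
\end{abstract}

\section{Introduction}

A domain-independent planner needs an \emph{action model}, which lists the preconditions and effects of the agent's actions.
When no such model is at hand, it can be learned from recorded executions of earlier plans.
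If the agent cannot afford a failed execution, the learned model should be \emph{safe}: it may forbid some legal actions, but whatever it allows must behave as predicted \citep{stern2017}.

\citet{juba2021} gave an algorithm, SAM learning, that learns safe models of lifted domains.
Let $N$ be the number of parameter-bound fluents, summed over the lifted actions.
From $O((N+\log\frac1\delta)/\epsilon)$ trajectories, SAM obtains with probability $1-\delta$ a model that solves all but an $\epsilon$ fraction of future problems.
This bound holds however many objects the problems have and however long their plans are.
But SAM trusts every recorded bit, and one misread fluent can make it discard a real precondition permanently.

Juba et al.\ suggest that their method should extend to independent random noise if the fluents share one noise rate, or if all rates are known.
Both conditions come from supervised learning, where conjunctions cannot be learned when the attributes have unknown and unequal noise rates \citep{goldman1995}.
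Since preconditions are conjunctions, some such condition looks unavoidable.
Noise also threatens the independence of plan length.
A plan is blocked if just one of its $H$ steps is forbidden, so a learner that averages over steps must detect frequencies of order $\epsilon/H$.
We therefore ask: \textbf{must a safe learner know how reliable its sensors are, and must it see more trajectories as the problems grow?}

In this work, we show that the answer to both parts is no.
Suppose that the lifted action $A$ has $n_A$ parameter-bound fluents, let $S=\sum_A n_A^2$, and suppose that the unknown rates are at most $\eta<1/2$.
Our algorithm, \emph{Self-Calibrating SAM} (SC-SAM), obtains a safe model that solves a $1-\epsilon$ fraction of problems, with probability $1-\delta$, from
\begin{equation}\label{eq:main}
O\!\left(\Big(\frac{N}{\epsilon}+\frac{\eta S}{\epsilon^2}\Big)\frac{\log(N/\delta)}{(1-2\eta)^4}\right)
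\end{equation}
trajectories.
It rests on two properties of STRIPS dynamics.
First, an action either sets a fluent to a constant or leaves it unchanged, and in both cases the readings around the action reveal the noise rate.
Second, if the applicability of a late step still depends on the initial value of a fluent, then that value has been read many times.

We then prove that the second term of \eqref{eq:main}, which dominates whenever $\eta\ge\epsilon$, is necessary in all of its parameters at once.
It is necessary for learning a safe action model even when the learner is told that every rate equals $\eta$.
With unknown rates, it is also necessary for safe planners that use no action model.
We close by showing that two natural enlargements of our noise model admit no safe learner at all.

\section{Background and Problem Definition}

We use the planning model of \citet{juba2021}, writing $+1$ for true and $-1$ for false.

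\subsection{Lifted Domains and Slots}

A \emph{signature} consists of types, lifted fluents, and lifted actions, the latter two with typed parameters.
Binding the parameters to objects gives grounded fluents and grounded actions.
A state $s$ assigns a value $s(f)\in\{\pm1\}$ to each grounded fluent $f$.

A \emph{slot} of a lifted action $A$ is a lifted fluent together with a type-respecting map from its parameters to those of $A$.
For example, \textit{at(?tr,?loc)} is a slot of \textit{Load(?pkg,?tr,?loc)}.
Slots of different actions are regarded as different.
Let $n_A$ be the number of slots of $A$, and let
\[
N=\sum_A n_A\ge1,\qquad S=\sum_A n_A^2\ge N .
\]
A grounding $a$ of $A$ turns each slot $q$ of $A$ into a grounded fluent $q(a)$.
As in the sample complexity theorem for SAM, we make the \emph{injective action binding} assumption: distinct parameters of an action are bound to distinct objects.
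Thus distinct slots of $A$ give distinct fluents $q(a)$.

A precondition requires a value at a slot, and an effect assigns a value to a slot.
A slot has at most one effect, and fluents not assigned by an effect keep their values.
The real action model $M^*$ therefore acts on each slot $q$ by a map $\varphi_q:\{\pm1\}\to\{\pm1\}$ that is \emph{either the identity or a constant}.

\begin{definition}[Safe action model]
An action model is safe if every grounded action that it allows in a state is applicable there according to $M^*$, and has the same outcome in both models.
\end{definition}

A problem consists of a finite set of objects, an initial state, and a goal.
Executing a plan gives a trajectory $\tuple{s_0,a_1,s_1,\dots,a_H,s_H}$.
Let $\mathcal P_D$ be a distribution over solvable problems.
Let $\mathcal T_D$ be the distribution of the trajectory obtained by drawing a problem from $\mathcal P_D$ and executing a solution chosen by an arbitrary, possibly randomized, planner.
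We assume no bound on $H$ or on the number of objects.

\subsection{Noisy Trajectories}

\begin{definition}[Noisy trajectory]
Every lifted fluent $F$ has a noise rate $\eta_F\in[0,\eta]$, where $\eta<1/2$.
The noisy version of a trajectory contains its grounded actions and, for every state $s_t$ and every grounding $f$ of every $F$, the reading
\[
Y_t(f)=s_t(f)\,\xi_{t,f},\qquad \xi_{t,f}\in\{\pm1\},\qquad \Pr[\xi_{t,f}=-1]=\eta_F .
\]
The noise variables $\xi$ are independent of each other and of the true trajectories.
\end{definition}

We write $\gamma=1-2\eta$ and $\rho_F=1-2\eta_F=\E\,\xi_{t,f}$, so that $\gamma\le\rho_F\le1$.
The learner receives the signature, the bound $\eta$, parameters $\epsilon,\delta\in(0,1/2)$, and noisy versions of $m$ independent trajectories from $\mathcal T_D$.

\begin{definition}[Success]\label{def:success}
The learner succeeds if it outputs a safe action model in which a problem drawn from $\mathcal P_D$ is solvable with probability at least $1-\epsilon$.
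\end{definition}

We require success with probability at least $1-\delta$ for all $M^*$, $\mathcal T_D$, and rates.
The noise affects the training data; the problems to be solved afterwards are stated exactly.

\section{Conservative Planning from Noisy Trajectories}

Like SAM, our algorithm starts by forbidding everything and relaxes its model when the data justify it.
We first describe what it stores, and then the evidence that it requires.

\subsection{Tables and Runs}

A \emph{table} $\Gamma$ is a partial function from pairs $(q,\sigma)$, where $q$ is a slot and $\sigma\in\{\pm1\}$, to $\{\pm1\}$.
It is \emph{correct} if, whenever $\Gamma(q,\sigma)$ is defined, $M^*$ does not require $-\sigma$ at $q$ and $\Gamma(q,\sigma)=\varphi_q(\sigma)$.
The action model $M_\Gamma$ has the precondition $-\sigma$ at $q$ whenever $\Gamma(q,\sigma)$ is undefined, and the effect $-\sigma$ at $q$ whenever $\Gamma(q,\sigma)=-\sigma$.

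\begin{lemma}\label{lem:table}
If $\Gamma$ is correct, then $M_\Gamma$ is safe.
\end{lemma}
\begin{proof}
Since $\varphi_q$ is not negation, no slot receives two effects.
Suppose that $M_\Gamma$ allows $a$ in $s$, let $q$ be one of its slots, and let $\sigma=s(q(a))$.
Then $\Gamma(q,\sigma)$ is defined.
So any real precondition at $q$ holds, and both models give $q(a)$ the new value $\Gamma(q,\sigma)$.
Neither model changes any other fluent.
\end{proof}

We say that $\Gamma$ \emph{covers} a trajectory if $M_\Gamma$ allows $a_t$ in $s_{t-1}$ for every $t$.
The learner cannot check this, as it does not know the true states.
It can, however, simulate each grounded fluent $f$ from both initial values.

\begin{definition}[Run]
The run of $f$ from $x\in\{\pm1\}$ starts with the value $x$ and visits, in order, the steps $t$ at which $f=q(a_t)$ for some slot $q$.
At such a step it replaces its current value $\sigma$ by $\Gamma(q,\sigma)$.
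If this entry is undefined, the run ends, and we say that it is blocked at $(t,q,\sigma)$.
\end{definition}

Runs depend only on $\Gamma$ and on the actions, which are observed exactly.

\begin{lemma}\label{lem:runs}
Let $\Gamma$ be correct.
\begin{enumerate}
\item[(i)] The run of $f$ from $s_0(f)$ follows the true values of $f$ until it is blocked. If $\Gamma$ does not cover the trajectory, this run is blocked for some $f$.
\item[(ii)] If exactly one of the two runs of $f$ is blocked, at $(t,q,\sigma)$, then $s_0(f)=s_1(f)=\dots=s_{t-1}(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from correctness by induction on the steps.
In part (ii), both runs pass all steps before $t$.
If one of these steps applied a constant map to $f$, the two runs would agree from then on and would both be blocked at $t$.
So every map applied to $f$ before step $t$ is the identity.
\end{proof}

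This dichotomy removes the dependence on plan length.
If both runs of a fluent are blocked, one of the two missing entries is certainly needed.
If only one is blocked, the learner has $t$ readings with which to judge whether the entry is needed.

\subsection{Inference Rules for Noisy Trajectories}

\begin{observation}[Every slot calibrates its sensor]\label{obs:cal}
Choose an occurrence of a slot $q$ of the lifted fluent $F$, independently of the noise.
Let $Y$ and $Y'$ be the readings of its grounded fluent before and after the action. Then
\[
\rho_F^2=\max\big\{(\E Y')^2,\ \E[YY']\big\}.
\]
\end{observation}
\noindent
Indeed, neither term exceeds $\rho_F^2$. The first attains it if $\varphi_q$ is constant, and the second if $\varphi_q$ is the identity.

For example, suppose that \textit{at(?tr,?loc)} is read as true before $80\%$ of the \textit{Load} actions.
It could be a precondition read with noise rate $0.2$, or a non-precondition read perfectly.
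Pre-states alone cannot decide.
But \textit{Load} does not change this fluent, so the readings before and after agree $68\%$ of the time in the first case and always in the second.

We now turn this into finite-sample tests.
Let $\mathcal H$ be the set of \emph{levels} $h\in\{1,2,4,\dots\}$ with $h\le\gamma^{-2}$.
For a step $t$, let $h(t)$ be the largest level that is at most $\max\{1,t/4\}$.

A \emph{probe} is a tuple $(f,t,q,\sigma,h)$ taken from a trajectory, with $f=q(a_t)$ and $h\in\mathcal H$.
It is \emph{true} if $s_{t-1}(f)=\sigma$, and \emph{false} otherwise.
A level $h\ge2$ will be used only when $h\le t/4$ and Lemma~\ref{lem:runs}(ii) applies.
Set
\[
(U,V)=\begin{cases}
\big(Y_{t-1}(f),\,Y_t(f)\big)&\text{if }h=1,\\[3pt]
\big(\sum_{u=t-2h}^{t-h-1}Y_u(f),\ \sum_{u=t-h}^{t-1}Y_u(f)\big)&\text{if }h\ge2 .
\end{cases}
\]
Probes are filed in \emph{bins} indexed by $(q,\sigma,h)$.
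A bin stores its number of probes $K$ and three sums over them:
\[
B=\sum\sigma Y_{t-1}(f),\qquad B'=\sum\sigma Y_t(f),\qquad G=\sum UV .
\]
The thresholds use the quantities
\[
\Lambda=\ln\frac{150N}{\delta},\qquad k=\frac mN,\qquad \omega_h=\max\{h^{-1/2},\,\gamma h^{1/2}\}\le1 .
\]
Summing geometric series gives $\sum_h\omega_h\le7$ and $\sum_h\sqrt{\omega_h}\le13$.
For a bin of level $h$ with $K$ probes, let $j\ge0$ be the least integer with $K\le2^jhk$, and put
\[
\lambda=\frac{\Lambda}{\omega_h}+j,\qquad
d=4\sqrt{\eta\,2^jhk\,\lambda}+2\lambda,\qquad
r=\max\left\{|B'|-d,\ \frac{\sqrt{K\max\{G,0\}}}{h}-\frac{2d}{\gamma h}\right\}.
\]
Here $d$ is a confidence radius, and $r$ is a lower estimate of $\rho_FK$ modeled on Observation~\ref{obs:cal}.
There are two rules.
\begin{itemize}
\item Rule 1 [the value changes]. If $B-B'>2d$, set $\Gamma(q,\sigma)=-\sigma$.
\item Rule 2 [the value persists]. Otherwise, if $\min\{B,B'\}+r>d$, set $\Gamma(q,\sigma)=\sigma$.
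\end{itemize}

\subsection{Self-Calibrating SAM Learning}

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{the signature, $\eta$, $\delta$, and $m$ noisy trajectories}
\Output{an action model}
$\Gamma\gets$ the empty table; all bins are empty\;
\ForEach{trajectory}{
  compute both runs of every grounded fluent under $\Gamma$\;
  \If{some fluent has both runs blocked}{
    take the first such fluent $f$ and choose one of its runs by a fair coin\;
    select the probe $(f,t,q,\sigma,1)$, where that run is blocked at $(t,q,\sigma)$\nllabel{line:coin}\;
  }
  \ForEach{fluent $f$ with exactly one run blocked, at $(t,q,\sigma)$}{
    \If{$\sum_{0\le u<\lfloor t/2\rfloor}\sigma Y_u(f)\ge0$\nllabel{line:screen}}{
      select the probe $(f,t,q,\sigma,h(t))$\nllabel{line:select}\;
    }
  }
  \ForEach{selected probe $(f,t,q,\sigma,h)$, in a fixed order}{
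    \If{$\Gamma(q,\sigma)$ is still undefined}{
      file the probe in bin $(q,\sigma,h)$ and apply the rules to this bin\;
    }
  }
}
\Return $M_\Gamma$\;
\caption{Self-Calibrating SAM (SC-SAM)}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} makes one pass over the data.
Among the fluents with two blocked runs, it probes only one per trajectory.
A fluent with one blocked run is probed only if it passes the \emph{screen} in line~\ref{line:screen}, a majority vote over its early readings (an empty vote passes).

Each reading and each slot occurrence is handled a constant number of times, and a step has no more slots than a state has fluents.
If bins are created on first use, the number of arithmetic and table operations is therefore linear in $N$ plus the size of the input.

\subsection{Safety Property}

\begin{theorem}\label{thm:safe}
For every $m$ and every fixed sequence of $m$ trajectories of $M^*$, SC-SAM returns a safe action model with probability at least $1-\delta$ over the noise and its own coins.
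\end{theorem}

In all of the analysis, we imagine that the algorithm is stopped just before it would write an incorrect entry.
Its table is then always correct, so Lemma~\ref{lem:runs} applies.
We will show that with high probability it is never stopped.

For a bin $(q,\sigma,h)$, write $\rho=\rho_F$ for the lifted fluent $F$ of $q$.
Let $P$ be the number of its true probes, and $P'$ the number of its probes with $s_t(f)=\sigma$.
Let $Q=\sum s_{t-1}(f)s_t(f)$ if $h=1$, and $Q=K$ if $h\ge2$.

\begin{lemma}\label{lem:conc}
With probability at least $1-133Ne^{-\Lambda}$, every bin satisfies at all times
\begin{equation}\label{eq:conc}
|B-\rho(2P-K)|\le d,\qquad |B'-\rho(2P'-K)|\le d,\qquad |G-h^2\rho^2Q|\le \frac{4h\rho}{\gamma}\,d .
\end{equation}
\end{lemma}
\begin{proof}
Fix the true trajectories, and reveal coins and readings as the algorithm uses them.
A grounded fluent yields at most one probe per trajectory.
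Its screen reads states before $\lfloor t/2\rfloor$, whereas $B$, $B'$, and $G$ read states from $\lfloor t/2\rfloor$ on.
Hence the noise entering these sums with a new probe is independent of everything revealed before the probe is filed.
It follows that
\[
B-\rho(2P-K),\qquad B'-\rho(2P'-K),\qquad \frac{\gamma}{4h\rho}\,(G-h^2\rho^2Q)
\]
are martingales in $K$, which we extend by zero increments after the bin's last probe.
We claim that each of their increments $X$ satisfies, conditionally on the past,
\begin{equation}\label{eq:mgf}
\E\,e^{zX}\le e^{4\eta z^2}\qquad\text{for }|z|\le\tfrac12 .
\end{equation}
For the first two martingales, $|X|\le2$ and $\E X^2\le1-\rho^2\le4\eta$.
For the third with $h=1$, $|X|\le\frac12$ and $\E X^2\le(1-\rho^4)/16\le4\eta$.
In these cases \eqref{eq:mgf} follows from $e^y\le1+y+y^2$ for $|y|\le1$.

Consider the third martingale with $h\ge2$.
Then $\gamma^2\le\frac12$, so $\eta>\frac18$.
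By Lemma~\ref{lem:runs}(ii), $UV=ab$, where $a$ and $b$ are independent sums of $h$ noise variables.
Put $c=b-h\rho$ and $y=z\gamma/(4h\rho)$, so that $|y|h\le\frac18$ and $zX=y(a-h\rho)b+yh\rho c$.
Let $g$ be an independent standard Gaussian.
Apply Hoeffding's lemma to $a$, use $b^2\le2c^2+2h^2\rho^2$, and then apply Hoeffding's lemma to $c$:
\begin{align*}
\E\,e^{zX}
&\le e^{y^2h^3\rho^2}\,\E\,e^{y^2hc^2+yh\rho c}
= e^{y^2h^3\rho^2}\,\E\,e^{c\,(gy\sqrt{2h}+yh\rho)}\\
&\le e^{2y^2h^3\rho^2}\,\E\,e^{2y^2h^2g^2}
= e^{2y^2h^3\rho^2}(1-4y^2h^2)^{-1/2}
\le e^{y^2h^2(4+2h\rho^2)} .
\end{align*}
Since $4+2h\rho^2\le6\rho^2/\gamma^2$, the last exponent is at most $3z^2/8\le4\eta z^2$. This proves \eqref{eq:mgf}.

Fix $j$, and let $\bar K=2^jhk$ and $0<z\le\frac12$.
By \eqref{eq:mgf} and the maximal inequality for nonnegative supermartingales, each martingale exceeds $4\eta\bar Kz+\lambda/z$ at some $K\le\bar K$ with probability at most $e^{-\lambda}$, and so does its negative.
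For $z=\min\{\frac12,\sqrt{\lambda/(4\eta\bar K)}\}$ this threshold is at most $d$.
There are $2N$ bins per level, so the total failure probability is at most
\[
6\cdot2N\sum_h\sum_{j\ge0}e^{-\Lambda/\omega_h-j}\le133Ne^{-\Lambda}.
\]
Here we used $e^{-\Lambda/\omega_h}\le\omega_he^{-\Lambda}$, which holds because $\Lambda\ge1$ and $1/\omega_h-1\ge\ln(1/\omega_h)$.
\end{proof}

\begin{lemma}\label{lem:rules}
Suppose that a bin satisfies \eqref{eq:conc}. If a rule fires on it, the entry written is correct. If neither rule fires, then
\begin{equation}\label{eq:quiet}
P\le\frac{4\,\omega_h\,d}{\gamma^2\sqrt h}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta=d/(\gamma h)$. We first show that
\begin{equation}\label{eq:r}
\rho K-6\Delta\le r\le\rho K .
\end{equation}
The upper bound holds because $|B'|\le\rho K+d$ and $KG/h^2\le(\rho K)^2+4\rho K\Delta\le(\rho K+2\Delta)^2$.
For the lower bound, suppose first that $Q=K$.
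Then $KG/h^2\ge\rho K(\rho K-4\Delta)$, so $\sqrt{K\max\{G,0\}}/h\ge\rho K-4\Delta$.
If instead $Q\ne K$, then $h=1$ and $\varphi_q$ is constant.
Thus $P'\in\{0,K\}$, and $|B'|-d\ge\rho K-2d\ge\rho K-6\Delta$.

If Rule~1 fires, \eqref{eq:conc} gives $P>P'$.
So in some real execution the slot changed from $\sigma$ to $-\sigma$, and the entry is correct.
If Rule~2 fires, then $B+r\le2\rho P+d$ and $B'+r\le2\rho P'+d$ give $P>0$ and $P'>0$.
The former excludes the precondition $-\sigma$ and the latter excludes the effect $-\sigma$, so again the entry is correct.

Now suppose that neither rule fires.
If $\varphi_q(\sigma)=-\sigma$, then $P'=0$ and $2d\ge B-B'\ge2\rho P-2d$, so $P\le2d/\gamma$.
If $\varphi_q(\sigma)=\sigma$, then $P'\ge P$, and \eqref{eq:r} gives
\[
d\ge\min\{B,B'\}+r\ge2\rho P-d-6\Delta ,
\]
so $P\le d/\gamma+3d/(\gamma^2h)$.
Both $1/\gamma$ and $1/(\gamma^2h)$ are at most $\omega_h/(\gamma^2\sqrt h)$, which yields \eqref{eq:quiet}.
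\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
On the event of Lemma~\ref{lem:conc}, Lemma~\ref{lem:rules} shows that the algorithm is never stopped.
Its final table is correct, and Lemma~\ref{lem:table} applies.
\end{proof}

\section{Sample Complexity Analysis}

A model that forbids everything is safe, so it remains to show that the table fills quickly enough.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that SC-SAM succeeds with probability at least $1-\delta$ whenever
\[
m\ \ge\ C\Big(\frac N\epsilon+\frac{\eta S}{\epsilon^2}\Big)\frac{\Lambda}{\gamma^4}.
\]
\end{theorem}

At $\eta=0$ this is the bound for SAM up to a logarithmic factor.
We have not optimized the constant; $C=10^{10}$ suffices.
The proof shows that bins receive few false probes, and hence can absorb only a few true probes without firing.
On the other hand, an uncovered trajectory yields a true probe with probability at least $1/2$.

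We use the following form of the Chernoff bound.
If $X_1,\dots,X_n$ are adapted indicators with conditional means $p_1,\dots,p_n$, then for all $x>0$,
\begin{equation}\label{eq:chernoff}
\Pr\Big[\sum X_i\ge2\sum p_i+x\Big]\le e^{-x},\qquad
\Pr\Big[\sum p_i\ge2\sum X_i+2x\Big]\le e^{-x}.
\end{equation}
These hold because $\exp(\sum X_i-2\sum p_i)$ and $\exp(\frac12\sum p_i-\sum X_i)$ are supermartingales.

Let $\pi_t=\exp(-\lfloor t/2\rfloor\gamma^2/2)$.
Let $\mu_{A,h}$ be the sum of $\pi_t$ over all steps $t$, in all $m$ trajectories, such that $h(t)=h$ and $a_t$ is a grounding of $A$.

\begin{lemma}\label{lem:false}
For every level, $\sum_A\mu_{A,h}\le12hm$.
With probability at least $1-14Ne^{-\Lambda}$, every bin $(q,\sigma,h)$, where $q$ is a slot of $A$, receives at most $2\mu_{A,h}+\Lambda/\omega_h$ false probes from line~\ref{line:select}.
\end{lemma}
\begin{proof}
If $h$ is not the top level, then $h(t)=h$ implies $t<8h$, so each trajectory contributes at most $8h$ to $\sum_A\mu_{A,h}$.
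The top level satisfies $h>\gamma^{-2}/2$, and there each trajectory contributes at most
\[
\sum_{t\ge1}\pi_t\le\frac{2}{1-e^{-\gamma^2/2}}\le\frac{6}{\gamma^2}\le12h .
\]

Now fix the true trajectories and a bin.
A step $t$ with action $A$ and $h(t)=h$ presents at most one fluent to the screen for this bin, namely $q(a_t)$. Other steps present none.
If the resulting probe would be false, then by Lemma~\ref{lem:runs}(ii) the fluent equals $-\sigma$ in all screened states.
By Hoeffding's inequality it passes with conditional probability at most $\pi_t$.
By \eqref{eq:chernoff}, the bin violates the claim with probability at most $e^{-\Lambda/\omega_h}\le\omega_he^{-\Lambda}$.
Summing over the bins completes the proof.
\end{proof}

For a bin $b$, let $P_b$ be its number of true probes at the last time that the rules were applied to it and neither fired. If there was no such time, let $P_b=0$.

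\begin{lemma}\label{lem:true}
Suppose that $k\ge10^4\Lambda/\gamma^4$. On the events of Lemmas~\ref{lem:conc} and~\ref{lem:false},
\[
\sum_bP_b\le\frac{10^4\sqrt{\eta\Lambda Sm}+200N\Lambda}{\gamma^2}.
\]
\end{lemma}
\begin{proof}
Consider a bin $b=(q,\sigma,h)$ of the action $A$ at the time that defines $P_b$.
Substituting $d$ into \eqref{eq:quiet} gives
\begin{equation}\label{eq:Pb}
P_b\le\frac{16\,\omega_h}{\gamma^2}\sqrt{\eta\,2^jk\,\lambda}+\frac{8\,\omega_h\lambda}{\gamma^2\sqrt h}.
\end{equation}
Since $\lambda\le2^j\Lambda/\omega_h$, the assumption on $k$ implies
$P_b\le2^j(16\sqrt{k\Lambda}+8\Lambda)/\gamma^2\le2^jk/4$.
If $j\ge1$, then $K>2^jhk/2$, so the bin holds at least $2^jhk/4$ false probes.

Let $D_b$ be the number of probes that $b$ receives from line~\ref{line:coin}, so that $\sum_bD_b\le m$.
By Lemma~\ref{lem:false} and $\Lambda/\omega_h\le hk$, the bin holds at most $2\mu_{A,h}+hk+D_b$ false probes. Therefore
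\[
2^jk\le W_b:=4k+8\mu_{A,h}/h+4D_b ,
\]
and this is also true when $j=0$.
As $W_b\le4k+100m\le104Nk$, we have $j\le\log_2(104N)\le2\Lambda$, and so $\lambda\le3\Lambda/\omega_h$.
Now \eqref{eq:Pb} gives
\[
P_b\le\frac{16}{\gamma^2}\sqrt{3\eta\Lambda\,\omega_hW_b}+\frac{24\Lambda}{\gamma^2\sqrt h}.
\]
The action $A$ has $2n_A$ bins at level $h$. By the Cauchy--Schwarz inequality, the bins of this level satisfy
\[
\sum_b\sqrt{W_b}\le4N\sqrt k+2\sum_An_A\sqrt{8\mu_{A,h}/h}+2\sum_b\sqrt{D_b}
\le4\sqrt{Nm}+2\sqrt{96Sm}+2\sqrt{2Nm}\le27\sqrt{Sm}.
\]
Finally, sum over the levels, using $\sum_h\sqrt{\omega_h}\le13$ and $\sum_hh^{-1/2}\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\epsilon_i$ be the probability that a fresh trajectory from $\mathcal T_D$ is not covered by the table held after $i$ trajectories.
The table only grows, so $\epsilon_0\ge\epsilon_1\ge\dots\ge\epsilon_m$.
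Let $X_i$ indicate that a true probe is selected from trajectory $i$, with $X_i=0$ if the algorithm was stopped earlier.

Suppose that trajectory $i$ is reached and is not covered.
If some fluent has two blocked runs, the coin picks the run from its true initial value with probability $1/2$, and this gives a true probe.
Otherwise, by Lemma~\ref{lem:runs}(i), some fluent has exactly one blocked run, which is the run from its true initial value.
By Lemma~\ref{lem:runs}(ii), the sum in its screen is a sum of noise variables, so it is nonnegative with probability at least $1/2$.
Thus, given the first $i-1$ rounds, $X_i$ has mean at least $\epsilon_{i-1}/2$.

With probability at least $1-148Ne^{-\Lambda}\ge1-\delta$, the events of Lemmas~\ref{lem:conc} and~\ref{lem:false} hold, and the second event of \eqref{eq:chernoff} with $x=\Lambda$ does not occur.
The algorithm is then never stopped, its output is safe, and
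\[
m\epsilon_m\le4\sum_iX_i+4\Lambda .
\]
An entry is written during at most $2N$ trajectories.
In every other trajectory, all selected probes are filed and no rule fires.
Hence $\sum_iX_i\le2N+\sum_bP_b$.
Our choice of $m$ satisfies the hypothesis of Lemma~\ref{lem:true}, and so
\[
\epsilon_m\le\frac{812\,N\Lambda}{\gamma^2m}+\frac{4\cdot10^4}{\gamma^2}\sqrt{\frac{\eta\Lambda S}{m}}\le\epsilon .
\]
When a trajectory is covered by a correct table $\Gamma$, its plan solves its problem in $M_\Gamma$. The learner therefore succeeds.
\end{proof}

\section{Lower Bounds}

Theorem~\ref{thm:upper} is quadratic in $1/\epsilon$ and in the $n_A$, and has a fourth power of $1/\gamma$.
We show that these costs are caused neither by our algorithm nor by its ignorance of the rates.

We also allow learners that output a \emph{planner}, meaning any function that maps each problem to a plan or to a refusal.
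Such a learner succeeds if every plan that the planner returns, on any problem, is a solution under $M^*$, and a problem from $\mathcal P_D$ is refused with probability at most $\epsilon$.
A learner that succeeds in the sense of Definition~\ref{def:success} gives one that succeeds in this sense.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property.
Let $0<\eta<1/2$, $\epsilon\le1/64$, $\delta\le1/128$, and let $n_1,\dots,n_\ell$ be positive integers.
Consider either of these settings:
\begin{enumerate}
\item[(a)] all rates equal $\eta$, the learner knows this, and it outputs an action model in any representation;
\item[(b)] the rates are unknown and at most $\eta$, and the learner outputs a planner.
\end{enumerate}
There is a signature with actions $A_1,\dots,A_\ell$, where $n_j\le n_{A_j}\le4n_j$, on which every learner that succeeds with probability at least $1-\delta$ needs
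\[
m\ \ge\ c\,\frac{\eta S}{\epsilon^2\gamma^4}\,\ln\frac N\delta .
\]
\end{theorem}

This matches Theorem~\ref{thm:upper} whenever $\eta\ge\epsilon N/S$.
The proof hides one bit in each of many slots.
A successful learner must identify most of the zero bits, and must never mistake a one for a zero.

\begin{lemma}\label{lem:bits}
Let a finite set $I$ have positive weights $v_i$ with sum $1$ and maximum $v_*$, and write $v(J)=\sum_{i\in J}v_i$.
Let $\theta$ be uniform on $\{0,1\}^I$, and let $I_0=\{i:\theta_i=0\}$.
The data consist of a variable $R$ independent of $\theta$, and variables $(Z_i)_{i\in I}$ that are independent given $(\theta,R)$, with the law of $Z_i$ depending only on $(\theta_i,R)$.
Suppose that both Kullback--Leibler divergences between the laws of $(R,Z_i)$ under $\theta_i=0$ and $\theta_i=1$ are at most $\kappa$.
Suppose also that a randomized procedure computes from the data a set $J$ such that
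\begin{equation}\label{eq:J}
J\subseteq I_0\qquad\text{and}\qquad v(I_0\setminus J)\le\tfrac18
\end{equation}
with probability at least $1-\delta$, where $\delta\le1/128$.
Then $\kappa\ge c'\ln\frac1{v_*\delta}$ for a universal constant $c'>0$.
\end{lemma}
\begin{proof}
Let $L_i$ be the log-likelihood ratio of the two laws of $(R,Z_i)$.
For distributions $\mathsf P$ and $\mathsf Q$, the negative part of $\ln(\mathsf P/\mathsf Q)$ has $\mathsf P$-mean at most their total variation distance, because $\ln x\le x-1$.
Pinsker's inequality thus gives $\E|L_i|\le\kappa+\sqrt{2\kappa}$.
Let $\beta=64(\kappa+\sqrt{2\kappa})$, and call $i$ \emph{doubtful} if $|L_i|\le\beta$.
Two applications of Markov's inequality show that the doubtful indices have weight at least $7/8$ with probability at least $7/8$.
By symmetry, $v(I_0)\ge1/2$ with probability at least $1/2$.
Combining these with \eqref{eq:J}, with probability at least $1/4$ the doubtful members of $J$ have weight at least $1/4$, and so number at least $1/(4v_*)$.

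This last event is determined by the data and the procedure's coins.
Given these, the bits $\theta_i$ are independent, and each doubtful bit equals $1$ with probability at least $e^{-\beta}/2$. Hence
\[
\delta\ge\Pr[J\not\subseteq I_0]\ge\tfrac14\Big(1-\exp\big(-e^{-\beta}/(8v_*)\big)\Big).
\]
This gives $e^{-\beta}\le64v_*\delta$.
As $v_*\delta\le1/128$, we get $\beta\ge\frac17\ln\frac1{v_*\delta}\ge\ln2$.
The claim follows from $\kappa\ge\min\{\beta/128,\ \beta^2/2^{15}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give three constructions with a common frame.
For each $j$ there is a type $j$, with unary fluents $\mathit{Done}_j,F_{j,1},\dots,F_{j,n_j}$, and an action $A_j$ with one or two parameters of this type.
Thus $n_j\le n_{A_j}\le4n_j$.
Put
\[
S_0=\sum_jn_j^2,\qquad w_j=\frac{n_j^2}{S_0},\qquad p_j=\frac{16\epsilon}{n_j}\le\frac14,\qquad v_{j,i}=\frac{n_j}{S_0}.
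\]
The instance is chosen by uniform bits $\theta_{j,i}$, for $1\le i\le n_j$.
A random problem has type $j$ with probability $w_j$ and contains only objects of that type.
All of its other random choices are independent.
We let $Z_{j,i}$ consist of all readings of $F_{j,i}$, and $R$ of the rest of the data.
Noise rates equal $\eta$ unless stated otherwise.
In each construction we verify two properties.
\begin{enumerate}
\item[(P1)] For one trajectory of type $j$, both divergences between the laws of the readings of $F_{j,i}$ under $\theta_{j,i}=0$ and $\theta_{j,i}=1$ are $O(p_j^2\gamma^4/\eta)$.
\item[(P2)] The learner's output determines a set $J$. If the output is safe, then $J\subseteq I_0$, and the output fails to solve a problem of type $j$ with probability at least $1-e^{-p_ju_j}$, where $u_j=|\{i:(j,i)\in I_0\setminus J\}|$.
\end{enumerate}
These properties imply the theorem.
Since $p_ju_j\le1$, success and (P2) give
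\[
\epsilon\ge\sum_jw_j\,\frac{p_ju_j}{2}=8\epsilon\,v(I_0\setminus J),
\]
so \eqref{eq:J} holds.
By (P1) and the chain rule, Lemma~\ref{lem:bits} applies with
\[
\kappa=O\big(\max_j m\,w_jp_j^2\gamma^4/\eta\big)=O\big(m\epsilon^2\gamma^4/(\eta S_0)\big).
\]
The bound follows from $v_*\le S_0^{-1/2}$, $S\le16S_0$, and $N\le4S_0$.
Below we bound Kullback--Leibler divergences by $\chi^2$-divergences.

\medskip\noindent\emph{Construction 1: $\gamma>1/4$, both settings.}
The action $A_j(x)$ adds $\mathit{Done}_j(x)$ and deletes every $F_{j,i}(x)$.
It has the precondition $\neg F_{j,i}(x)$ exactly when $\theta_{j,i}=1$.
A problem has one object $o$ and the goal $\mathit{Done}_j(o)$, which is initially false.
The fluent $F_{j,i}(o)$ is initially true with probability $p_j$ if $\theta_{j,i}=0$, and is false otherwise.
The demonstrated plan is $A_j(o)$.

Put $(j,i)$ in $J$ if the learned planner returns a plan for some one-object problem with this goal in which, initially, $F_{j,i}(o)$ is true and $\mathit{Done}_j(o)$ is false.
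Such a problem is unsolvable if $\theta_{j,i}=1$, so safety gives $J\subseteq I_0$.
A random problem of type $j$ is refused with probability at least $1-(1-p_j)^{u_j}$. This proves (P2).

Only the first reading of $F_{j,i}(o)$ depends on $\theta_{j,i}$.
It is true with probability $\eta$ or $\eta+\gamma p_j$, both of which lie in $[\eta,\frac12]$.
The divergences are at most $2p_j^2/\eta$, which gives (P1) because $\gamma>1/4$.

\medskip\noindent\emph{Construction 2: $\gamma\le1/4$, setting (b).}
Use Construction~1 without the delete effects; (P2) is unchanged.
Give $F_{j,i}$ the noise parameter $\rho=\gamma$ if $\theta_{j,i}=1$, and $\rho=\gamma/(1-2p_j)\in[\gamma,2\gamma]$ if $\theta_{j,i}=0$.
In both cases each of the two readings has mean $-\gamma$, and their joint law is
\[
\Pr[Y_0=y_0,\,Y_1=y_1]=\tfrac14\big(1-\gamma(y_0+y_1)+\rho^2y_0y_1\big)\ge\tfrac1{16}.
\]
The two laws differ by at most $4\gamma^2p_j$ at each of the four points.
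The divergences are therefore at most $1024\gamma^4p_j^2$, which gives (P1).

\medskip\noindent\emph{Construction 3: $\gamma\le1/4$, setting (a).}
The action $A_j(x,y)$ requires $\mathit{Done}_j(y)$, adds $\mathit{Done}_j(x)$, and deletes every $F_{j,i}(y)$.
It also deletes $F_{j,i}(x)$ exactly when $\theta_{j,i}=1$.
A problem has objects $o_0,\dots,o_H$, where $H=\lceil\gamma^{-2}\rceil$.
Initially only $o_0$ is done, and the goal is that all objects be done.
Each $F_{j,i}(o_0)$ is false, and each $F_{j,i}(o_t)$ with $t\ge1$ is initially true with probability $\alpha=p_j/H$.
Step $t$ of the demonstrated plan is $A_j(o_t,o_{t-1})$, for $t=1,\dots,H$.

Put $(j,i)$ in $J$ if the learned model allows some $A_j(x,y)$ in a state where $F_{j,i}(x)$ holds, and predicts that it still holds afterwards.
A safe model has $J\subseteq I_0$.
For $(j,i)\in I_0\setminus J$, a safe model never allows $A_j(x,y)$ while $F_{j,i}(x)$ holds, since it would have to make that prediction.
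In every real solution, the first action that mentions $o_t$, for $t\ge1$, binds it to $x$, because $o_t$ is not yet done.
So the model cannot solve a problem in which $F_{j,i}(o_t)$ is initially true for some $(j,i)\in I_0\setminus J$.
This has probability $1-(1-\alpha)^{Hu_j}\ge1-e^{-p_ju_j}$, proving (P2).

If $F_{j,i}(o_t)$ starts false, it stays false.
If it starts true, it is true in $s_0,\dots,s_{t-1}$ and false after $s_t$, and it is true in $s_t$ exactly when $\theta_{j,i}=0$.
Let $\mathsf Q$ be the law of the readings of a fluent that is always false.
Under $\mathsf Q$, the likelihood ratios $\ell_u$ of ``true'' against ``false'' for the individual readings are independent, with mean $1$ and variance $\chi=4\gamma^2/(1-\gamma^2)\le5\gamma^2$.
The two laws of the readings of $F_{j,i}(o_t)$ have the $\mathsf Q$-densities
\[
1-\alpha+\alpha\,\ell_0\cdots\ell_{t-1}\ell_t\qquad\text{and}\qquad1-\alpha+\alpha\,\ell_0\cdots\ell_{t-1}.
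\]
Both are at least $1/2$, and $H\chi\le5$. So both divergences are at most
\[
2\alpha^2\,\E_{\mathsf Q}\big[(\ell_0\cdots\ell_{t-1})^2(\ell_t-1)^2\big]=2\alpha^2(1+\chi)^t\chi\le10e^5\alpha^2\gamma^2 .
\]
Summing over the $H$ independent fluents gives at most $10e^5p_j^2\gamma^2/H\le10e^5p_j^2\gamma^4$. This proves (P1).
\end{proof}

\section{Related Work}

Safe model-free planning is due to \citet{stern2017}, and the lifted setting and the SAM algorithm are due to \citet{juba2021}.
Our tables are a way of writing the models that SAM produces.
Later work treats stochastic effects \citep{juba2022}, missing fluent values \citep{le2024}, conditional effects \citep{mordoch2024}, and version spaces of action models \citep{aineto2024}.
In these settings, a value that is reported is correct.
\citet{mordoch2024} also prove a lower bound by spreading a small probability over many rare problems, a device that our constructions share.

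Several systems learn action models from noisy states, among them those of \citet{mourao2012} and \citet{zhuo2019}, AMLSI \citep{grand2020}, NOLAM \citep{lamanna2024}, and OHCAM \citep{jewett2026}.
Some of them handle richer models or weaker observations than we do.
Their tolerance of noise is established experimentally, and to our knowledge none has a safety guarantee or a bound on the number of trajectories needed.

In supervised learning, conjunctions are learnable under attribute noise with one known rate \citep{shackelford1988}, one unknown rate \citep{goldman1995}, or unequal known rates \citep{decatur1995}.
They are not learnable under unequal unknown rates \citep{goldman1995}.
\citet{cheraghchi2021} get around this by outputting a list of hypotheses, under an independence assumption on the examples.
We output one model and make no assumption on the distribution; the additional information comes from the post-states.

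Some of our ingredients are familiar.
Estimating error rates from repeated readings of an unobserved value goes back at least to \citet{dawid1979}.
\citet{amir2008} track knowledge about an action model one fluent at a time.
Bounding failures by counting visits to the unknown entries of a table is standard in reinforcement learning \citep{kearns2002}.
What is particular to our setting is that the learner cannot observe which entry was visited. The runs and the screen address this.

\section{Relaxing the Assumptions}

Observation~\ref{obs:cal} uses deterministic effects, symmetric noise, and rates that are the same in all trajectories.
\citet{juba2021} expect safe learning to be impossible when unknown rates are combined with a stochastic environment, and our results are consistent with this.
We show that the other two conditions cannot be dropped, even with deterministic effects.

\begin{theorem}\label{thm:impossible}
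Let $\epsilon<1/10$ and $\delta<1/2$. No number of trajectories lets a learner of planners succeed with probability $1-\delta$ if either
\begin{enumerate}
\item[(i)] the unknown rate of a fluent, at most $1/10$, may depend on its true value; or
\item[(ii)] the rate is symmetric and at most $3/7$, but is drawn for each trajectory from an unknown distribution.
\end{enumerate}
\end{theorem}
\begin{proof}
There are two nullary fluents $f$ and $g$, and one action, which adds $g$.
The goal is $g$, which is initially false and is read without noise.
In World~1, $f$ is a precondition and is initially true.
In World~2, there is no precondition and $f$ is initially false with probability $1/10$.
A successful planner must refuse the problem in which $f$ is false in World~1, and must solve it in World~2.
It is therefore enough to make the data identically distributed in the two worlds.

For (i), let the action also delete $f$.
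In World~1, a true $f$ is misread with probability $1/10$ and a false $f$ is never misread. World~2 has no noise.
In both worlds the first reading is true with probability $9/10$, and the second is false.

For (ii), let the action leave $f$ unchanged.
In World~1 the rate is $0$ or $3/7$ with equal probability, and in World~2 it is $1/7$.
In both worlds $\E Y_0=\E Y_1=4/7$ and $\E[Y_0Y_1]=25/49$. These moments determine the law of $(Y_0,Y_1)$.
\end{proof}

\section{Conclusion and Future Work}

We showed that safe lifted action models can be learned in linear time under symmetric noise of unknown and unequal rates.
As in the noiseless case, the number of trajectories depends neither on the number of objects nor on the length of the plans.
For $\eta\ge\epsilon$ and small $\epsilon$ and $\delta$, the worst-case number is
\[
\Theta\!\left(\frac{\eta\,S\,\log(N/\delta)}{\epsilon^2(1-2\eta)^4}\right),
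\]
whether or not the rates are known.

Our results are theoretical, and the thresholds of SC-SAM should be sharpened before it is used on benchmarks.
Our lower bound is a worst case over signatures with prescribed slot counts, so particular signatures may be easier.
It remains open what happens when the recorded actions are noisy too, and when the errors of a sensor are correlated over time.

\begin{thebibliography}{99}

\bibitem[Aineto and Scala(2024)]{aineto2024}
Aineto, D., and Scala, E. 2024. Action model learning with guarantees. arXiv:2404.09631.

\bibitem[Amir and Chang(2008)]{amir2008}
Amir, E., and Chang, A. 2008. Learning partially observable deterministic action models. \emph{Journal of Artificial Intelligence Research} 33:349--402.

\bibitem[Cheraghchi et~al.(2021)]{cheraghchi2021}
Cheraghchi, M.; Grigorescu, E.; Juba, B.; Wimmer, K.; and Xie, N. 2021. List learning with attribute noise. In \emph{AISTATS}. arXiv:2006.06850.

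\bibitem[Dawid and Skene(1979)]{dawid1979}
Dawid, A.~P., and Skene, A.~M. 1979. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics} 28(1):20--28.

\bibitem[Decatur and Gennaro(1995)]{decatur1995}
Decatur, S.~E., and Gennaro, R. 1995. On learning from noisy and incomplete examples. In \emph{COLT}.

\bibitem[Goldman and Sloan(1995)]{goldman1995}
Goldman, S.~A., and Sloan, R.~H. 1995. Can PAC learning algorithms tolerate random attribute noise? \emph{Algorithmica} 14(1):70--84.

\bibitem[Grand et~al.(2020)]{grand2020}
Grand, M.; Pellier, D.; and Fiorino, H. 2020. AMLSI: A novel and accurate action model learning algorithm. In \emph{ICAPS Workshop on Knowledge Engineering for Planning and Scheduling}.

\bibitem[Jewett et~al.(2026)]{jewett2026}
Jewett, J.; Solow, W.; and Saisubramanian, S. 2026. Learning action models with conditional and quantified effects via uncertainty-guided exploration. arXiv:2608.30955.

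\bibitem[Juba et~al.(2021)]{juba2021}
Juba, B.; Le, H.~S.; and Stern, R. 2021. Safe learning of lifted action models. In \emph{KR}. Extended version, arXiv:2107.04169.

\bibitem[Juba and Stern(2022)]{juba2022}
Juba, B., and Stern, R. 2022. Learning probably approximately complete and safe action models for stochastic worlds. In \emph{AAAI}.

\bibitem[Kearns and Singh(2002)]{kearns2002}
Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning} 49:209--232.

\bibitem[Lamanna and Serafini(2024)]{lamanna2024}
Lamanna, L., and Serafini, L. 2024. Action model learning from noisy traces: a probabilistic approach. In \emph{ICAPS}.

\bibitem[Le et~al.(2024)]{le2024}
Le, H.~S.; Juba, B.; and Stern, R. 2024. Learning safe action models with partial observability. In \emph{AAAI}.

\bibitem[Mordoch et~al.(2024)]{mordoch2024}
Mordoch, A.; Scala, E.; Stern, R.; and Juba, B. 2024. Safe learning of PDDL domains with conditional effects. In \emph{ICAPS}. Extended version, arXiv:2403.15251.

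\bibitem[Mour\~ao et~al.(2012)]{mourao2012}
Mour\~ao, K.; Zettlemoyer, L.; Petrick, R.; and Steedman, M. 2012. Learning STRIPS operators from noisy and incomplete observations. In \emph{UAI}.

\bibitem[Shackelford and Volper(1988)]{shackelford1988}
Shackelford, G., and Volper, D. 1988. Learning $k$-DNF with noise in the attributes. In \emph{COLT}.

\bibitem[Stern and Juba(2017)]{stern2017}
Stern, R., and Juba, B. 2017. Efficient, safe, and probably approximately complete learning of action models. In \emph{IJCAI}. arXiv:1705.08961.

\bibitem[Zhuo et~al.(2019)]{zhuo2019}
Zhuo, H.~H.; Peng, J.; and Kambhampati, S. 2019. Learning action models from disordered and noisy plan traces. arXiv:1908.09800.

\end{thebibliography}
\end{document}
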